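# The Price of a Minimal Report: Worst-Case Error of Self-Reported Baselines Under Random Utility of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimal Demand Response (DR) program of Muthirayan et al., a consumer reports one number, its baseline, and is called with probability $p$. For quadratic utility with non-random curvature, the report misses the mean baseline by $O(p)$. We ask how much accuracy is lost by requesting only one number. We consider random utilities whose curvature lies between two known constants and whose baseline has bounded variance. We keep the linear reward and require accuracy for every calling probability in $[0,p]$. Among programs that request $k$ numbers and leave the consumer a convex reporting problem, the least worst-case error is $\Theta(p^{k/(k+1)})$ for each fixed $k$, as $p\to0$. With arbitrary reports and arbitrary randomized penalties, it is $\Theta(p\log^2(1/p))$. For the symmetric convex penalties of the original program we also find the exact leading constant, and this result holds even when the calling probability is known exactly.

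## I. Introduction

An incentive-based DR program pays consumers for using less electricity than they otherwise would. The System Operator (SO) cannot observe this counterfactual baseline, and a consumer gains from making it look large.

Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar [1] let the consumer report its own baseline $f$. With probability $p$ the consumer is called and receives $\pi_2(f-q)$, where $q$ is its consumption. Otherwise it pays a penalty $\phi(f-q)$. They call the program *minimal* because nothing else is reported. If the utility has second derivative $-1/d$ in every state and $\phi(x)=x^2/(2\lambda)$, they prove that $f$ exceeds the mean baseline by $(d+\lambda)p\pi_2/(1-p)$.

This formula rests on a cancellation. The penalty pulls consumption up in low-demand states and down in high-demand states, and the two effects balance because the consumer is equally flexible in both. A household that is more flexible at home than away does not have this property. We ask how accurate a one-number report can be in that case, and whether the SO gains by requesting more.

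### A. Our Contribution

We assume that the slope of the demand curve lies between two known constants and that the baseline has bounded variance. The reward is that of [1]. The error is the worst case over these consumers and over calling probabilities in $[0,p]$. As $p\to0$, with the other parameters fixed, the least errors are as follows.

| Programs allowed | Least worst-case error | Result |
|---|---|---|
| One number, even differentiable convex $\phi(f-q)$ | $\Theta(\sqrt p)$, with exact constant | Theorem 1 |
| $k$ numbers, convex reporting problem | $\Theta(p^{k/(k+1)})$ | Theorem 2 |
| Any report, any randomized penalty | $\Theta(p\log^2(1/p))$ | Theorem 3 |

Thus, among convex programs, each extra number improves the exponent, although the SO wants to learn only one quantity. No report restores the order $p$. One explicit construction, the *ladder program*, attains the rates for $k\ge2$ and for unrestricted reports.

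If demand curves also have a bounded second derivative and the mean baseline lies in a known interval, the exponent for convex $k$-number programs becomes $1-1/(2^{k+1}-1)$ (Theorem 4).

### B. Related Work

*Self-reported baselines.* The closest work is [1]. The mechanisms of [2] and [3] treat deterministic consumers. Remark 4 of [2] anticipates that general concave utilities will need high-dimensional bids, without quantifying this. The mechanism of [4] allows random baselines and general costs. There, loads report a whole type distribution and then their daily types, and truthfulness is proved for long-run average payoffs. Astier and Léautier [5] show that incentive-compatible rebates amount to variable critical-peak pricing. These papers do not relate accuracy to the length of the report.

*Forecasters with a stake.* Boutilier [6] and Fiat et al. [7] use strong convexity to bound the misreporting caused by an unknown outside interest. Wuthrich, York and Parkes [8] prove a lower bound that is linear in the ratio of this interest to the budget. Cowgill [9] obtains a fractional-power rate for a principal's loss from a small private stake in an approval decision. In our problem payments are unlimited, and the obstacle is that penalties change the consumption being forecast. Each rung of our ladder is a lottery in the style of [10] and of the linear mechanism in [7].

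*Elicitation complexity.* The number of reports needed to elicit a statistic exactly is studied in [11], [12]. We borrow from [13] the observation that an optimal report of a $k$-dimensional convex problem stays optimal along a subspace of codimension at most $k$. Lemma 4 is the new step that turns this into a sharp error rate.

Section II gives the model. Sections III and IV treat one number and $k$ numbers. Section V treats unrestricted reports and smoother demand, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Setup

### A. Consumer Model

Fix $0<d_1<d_2$ and $\sigma>0$. Put $\Delta=d_2-d_1$ and $\bar d=(d_1+d_2)/2$.

In state $\theta$, the consumer's utility net of the retail bill is $v(q)=u(q,\theta)-\pi_0q$, normalized so that $\max v=0$. As in the quadratic calculations of [1], we impose no sign constraint on consumption or marginal utility.

We call $v:\mathbb R\to\mathbb R$ *admissible* if it is differentiable and all secant slopes of $v'$ lie in $[-1/d_1,-1/d_2]$. At a surcharge $\tau$ above the retail price, its demand and surplus are
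$$D(\tau)=(v')^{-1}(\tau),\qquad S(\tau)=\max_q\{v(q)-\tau q\}.$$
The secant slopes of $D$ lie in $[-d_2,-d_1]$. Also $S'=-D$ and
$$v(q)=\min_\tau\{S(\tau)+\tau q\}.\tag{1}$$
The true baseline is $q^a=D(0)$.

A *consumer* is a random admissible utility with $\operatorname{Var}q^a\le\sigma^2$. Its mean baseline is $b=\mathbb Eq^a$. The consumer knows its own distribution, while the SO knows only $d_1,d_2,\sigma$.

### B. Demand Response Programs

**Stage 1 (Reporting).** Before $\theta$ is realized, the consumer chooses a report $m$ from a set $\mathcal M$. The report determines a baseline $f(m)$ and a lottery over penalty functions $\Phi:\mathbb R\to\mathbb R\cup\{+\infty\}$. Penalties may be negative.

**Stage 2 (DR Event).** The consumer learns $\theta$, whether it is called, and which $\Phi$ was drawn. It then chooses $q$. It receives $\pi_2(f(m)-q)$ if called, where $\pi_2>0$, and pays $\Phi(q)$ otherwise.

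### C. Consumer's Optimization Problem

Define
$$V(m,v)=\mathbb E_\Phi\sup_q\{v(q)-\Phi(q)\},\qquad W(m)=\mathbb E_\theta V(m,v),$$
and assume that $V$ is finite. A called consumer obtains $\pi_2f(m)+S(\pi_2)$. Hence a consumer who expects to be called with probability $p'$ solves
$$\max_{m\in\mathcal M}\ W(m)+\delta'f(m),\qquad \delta'=\frac{p'\pi_2}{1-p'}.\tag{2}$$
We call $\delta'$ its *stake*. For $0<p<1$, write
$$\delta=\frac{p\pi_2}{1-p},\qquad N=\frac{\sigma}{\Delta\delta}.$$
Thus $\delta=\Theta(p)$ and $N=\Theta(1/p)$ as $p\to0$.

**Definition 1.** The *error* of a program is the supremum of $|f(m)-b|$ over all consumers, all $p'\in[0,p]$, and all solutions $m$ of (2). It is infinite if one of these problems has no solution.

**Definition 2.** A *convex $k$-number program* has a convex report set $\mathcal M\subseteq\mathbb R^k$, an affine $f$, and $V(\cdot,v)$ concave for every admissible $v$. Let $e_k$ be the infimum of the error over such programs. Let $e_\infty$ be the infimum over all programs.

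The programs of [1] are convex one-number programs. Some regularity is needed to count numbers, since one real number can encode many.

**Remark 1.** The range $p'\in[0,p]$ models an SO that caps the calling probability but adjusts its calls to need. Some uncertainty of this kind is essential in general. If $p'=p$ were certain, the SO could cancel the stake by adding $\delta f$ to a quadratic penalty. Letting $\lambda\to\infty$ would then drive the error to zero.

The uncertainty is not needed for *symmetric* programs such as those of [1]. In these, every report has a mirror image under a fixed reflection of the $q$-axis, which acts on both $f$ and $\Phi$. The class of consumers is invariant under reflection, so accuracy at stake $\delta$ implies accuracy at stake $-\delta$. Adding $\delta f(m)$ to every penalty turns these stakes into $2\delta$ and $0$. Our lower-bound proofs use only the two extreme stakes. So for symmetric programs, the lower bounds of Theorems 2 and 3 hold with $p'=p$ known exactly and $2\delta$ in place of $\delta$.

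## III. The Minimal Program

Under a quadratic penalty centered at $x$, an uncalled consumer has expected cost
$$H_\lambda(x)=\mathbb E\min_q\Big\{\frac{(x-q)^2}{2\lambda}-v(q)\Big\}.$$

**Lemma 1.** *The secant slopes of $H_\lambda'$ lie in $[1/(\lambda+d_2),\,1/(\lambda+d_1)]$, and*
$$|H_\lambda'(b)|\le\frac{\sigma\Delta}{2(\lambda+d_1)(\lambda+d_2)}.$$

*Proof.* See Appendix A.

The optimal report solves $H_\lambda'(f)=\delta'$, so
$$|f-b|\le(\lambda+d_2)\delta+\frac{\sigma\Delta}{2\lambda}.\tag{3}$$
The first term corresponds to the inflation found in [1]. The second appears only when randomness and unequal flexibility are both present. No other penalty of the same kind balances them better, to leading order.

**Theorem 1.** *Let $N\ge2$. Consider the programs with $m=f\in\mathbb R$ and penalty $\phi(f-q)$, where $\phi$ is even, convex and differentiable. The infimum $e_{\rm sym}$ of their errors satisfies*
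$$\sqrt{2\sigma\Delta\delta}\ \le\ e_{\rm sym}\ \le\ \sqrt{2\sigma\Delta\delta}+d_2\delta .$$
*The quadratic penalty with $\lambda=\sqrt{\sigma\Delta/(2\delta)}$ meets the upper bound. The lower bound holds already for $p'=p$ and consumers with at most two states, each with quadratic utility.*

*Proof.* See Appendix B.

The theorem covers the deadband penalty of [1]. It also shows that the quadratic penalty should become softer as $p$ falls, whereas the constant-curvature formula favors small $\lambda$.

As an example, take the parameters of [1, Table II]: $u=0.5q-q^2/(2d)$, $\pi_0=0.12$, $\pi_2=0.05$ and $\lambda=p=0.1$. For any fixed $d\in[0.1,0.4]$ the inflation is at most $0.0028$ kWh. Now let $d$ equal $0.1$ or $0.4$ with equal probability. The mean baseline is $0.095$ kWh and the report is $0.072$ kWh. The error is $0.023$ kWh, and it tends to $0.024$ kWh as $p\to0$.

## IV. Programs With $k$ Numbers

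### A. The Ladder Program

The mean baseline is $-\mathbb ES'(0)$. The consumer's choice of odds between a discount and a surcharge of size $\eta$ reveals a difference quotient of $\mathbb ES$. A small $\eta$ has little bias, but it gives strong incentives only over a short range of reports. We therefore use decreasing values of $\eta$, each of which corrects the previous estimate.

Let $n=k-1\ge1$ and fix positive $\lambda,\kappa,\eta_1,\dots,\eta_n$. The consumer reports a first estimate $x$ and corrections $z_1,\dots,z_n$. Its baseline is $f=x+\sum_jz_j$. Put $z_{n+1}=0$ and
$$\alpha_j=2n\kappa(z_j-z_{j+1})/\eta_j .$$
The report set is the polyhedron on which $|\alpha_j|\le1$ for all $j$. An uncalled consumer pays the fee $\frac\kappa2\sum_jz_j^2$, plus one randomly drawn penalty:

- $(x-q)^2/(2\lambda)$, with probability $1/2$;
- $\pm\eta_j(x-q)$, with probability $(1\pm\alpha_j)/(4n)$, for each $j$ and each sign.

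**Lemma 2.** *Let $y_0=x$ and $y_j=\frac1{2\eta_j}\int_{-\eta_j}^{\eta_j}\mathbb ED(\tau)\,d\tau$ for $j\ge1$. Up to a term independent of the report,*
$$W=-\tfrac12H_\lambda(x)+\kappa\sum_{j=1}^n\Big[z_j(y_j-y_{j-1})-\tfrac12z_j^2\Big].\tag{4}$$
*Moreover, $|y_j-b|\le\Delta\eta_j/4$ for $j\ge1$.*

*Proof.* See Appendix C.

Ignoring the constraints, the first-order conditions of (2) in $z$ give
$$z_j=y_j-y_{j-1}+\delta'/\kappa,\qquad f=y_n+n\delta'/\kappa .\tag{5}$$
The biases of all but the last rung cancel.

**Remark 2.** A fixed rebate of $\sigma^2/(4\lambda)$ to uncalled consumers makes participation individually rational in expectation, without changing any decision. Indeed, reporting $(b,0,\dots,0)$ and always consuming $q^a$ gives expected reward zero and expected penalty at most $\sigma^2/(4\lambda)$.

### B. Limits of a Short Report

Let $U=\max_mW(m)$. In an accurate program, imitating a consumer with a larger baseline must be costly.

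**Lemma 3.** *Suppose a program has error at most $e$ on consumers $A$ and $B$. If $m_B$ is optimal for $B$ at stake $0$, then*
$$U_A-W_A(m_B)\ge\delta(b_B-b_A-2e).$$

*Proof.* See Appendix D.

This forces $U$ to curve in the direction of the baseline. The next lemma converts curvature in that one direction into a constraint in all directions. Write $\Sigma(z)=\sum_jz_j$.

**Lemma 4.** *Let $\mathcal B=\prod_{j=1}^K[-a_j,a_j]$ with $a_j>0$. Let $U:\mathcal B\to\mathbb R$ be convex and $\eta_j$-Lipschitz in $z_j$, with $\eta_j>0$. Suppose that for some $\nu>0$:*

1. *$a_{j+1}\le a_j/2$ and $\eta_{j+1}\le\nu a_j/16$ for $j<K$;*
2. *whenever $|\Sigma(z-z')|\ge a_K$,*
$$\frac{U(z)+U(z')}2-U\Big(\frac{z+z'}2\Big)\ge\nu\,\big(\Sigma(z-z')\big)^2 .$$

*Then for some $w\in\mathbb R^K$, every minimizer of $U(z)-w\cdot z$ lies in the interior of $\mathcal B$.*

*Proof.* See Appendix E.

A convex $k$-number program makes $U$ affine along some segment through each interior point of a $(k+1)$-dimensional family of mixtures. This is incompatible with the conclusion of Lemma 4, and it gives the lower bound in our main result.

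**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $N\ge2^{k+1}$, the least error of convex $k$-number programs satisfies*
$$\frac ck\,\Delta\delta N^{1/(k+1)}\ \le\ e_k\ \le\ 9k^2\Delta\delta N^{1/(k+1)}+8kd_2\delta .$$
*For $k\ge2$, a ladder program meets the upper bound.*

*Proof.* See Appendix F.

## V. Unrestricted Reports and Smoother Demand

A longer ladder has less bias, but each rung is drawn less often. The best order is reached with about $\log N$ rungs. No program of any other form has a better order.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $N\ge4$,*
$$c\,\Delta\delta(\log_2N)^2\ \le\ e_\infty\ \le\ 36\,\Delta\delta(\log_2N)^2+8d_2\delta\log_2N .$$
*A convex program with $\lfloor\log_2N\rfloor-1$ numbers meets the upper bound.*

*Proof.* See Appendix G.

A convex program needs nearly this many numbers to reach the optimal order. If $k+1\le\log_2N/(4\log_2\log_2N)$, Theorem 2 gives $e_k\ge c\Delta\delta(\log_2N)^3$.

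These lower bounds use demand curves whose slope changes quickly near the retail price. Excluding such curves improves the exponents, but each remains below one.

**Theorem 4.** *Fix $k\ge1$, $\gamma>0$ and $b_0\in\mathbb R$, all known to the SO. Restrict Definition 1 to consumers with $|b-b_0|\le\sigma$ whose demand curves are twice differentiable with $|D''|\le\gamma$. As $p\to0$, the least error of convex $k$-number programs is*
$$\Theta\big(p^{\,1-1/(2^{k+1}-1)}\big).$$

*Proof.* See Appendix H.

The first exponents are $2/3$, $6/7$ and $14/15$, compared with $1/2$, $2/3$ and $3/4$ in Theorem 2.

## VI. Conclusion

For random utilities of bounded curvature, a linear reward and a calling probability in $[0,p]$, we found how the worst-case baseline error depends on the length of the report. Convex programs achieve order $\sqrt p$ with one number and $p^{k/(k+1)}$ with $k$ numbers. The limit for all programs is $p\log^2(1/p)$.

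The constants in Theorems 2–4 are not optimized, so we do not claim that the ladder wins at moderate values such as $p=0.1$. We have also studied accuracy alone. Weighing it against recruitment costs and rebates remains open.

## Appendix

### A. Proof of Lemma 1

In a given state, let $q$ be the minimizer and put $\tau=v'(q)=(q-x)/\lambda$. Then $x=D(\tau)-\lambda\tau$, and the envelope theorem gives $H_\lambda'(x)=-\mathbb E\tau$. The slope bounds follow from those of $D$.

The same equation gives $-\tau=(x-q^a)/(\lambda+\tilde d)$ for a random $\tilde d\in[d_1,d_2]$. At $x=b$ the numerator has mean zero. We may therefore subtract from $1/(\lambda+\tilde d)$ the midpoint of its range, which gives
$$|H_\lambda'(b)|\le\frac12\Big(\frac1{\lambda+d_1}-\frac1{\lambda+d_2}\Big)\mathbb E|b-q^a|.$$
Finally, $\mathbb E|b-q^a|\le\sigma$. ∎

### B. Proof of Theorem 1

The upper bound follows from (3). For the lower bound, note that $\phi'$ is continuous, odd and nondecreasing. Choose $X>0$ with $X+\bar d\phi'(X)=\sigma$, and put $T=\phi'(X)$.

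*Case $T<\delta$.* Take the deterministic utility $v=-(q-b)^2/(2\bar d)$. If an optimal report at stake $\delta$ exists, it satisfies $\phi'(f-q)=\delta$ and $q=b+\bar d\delta$. Hence
$$f-b>X+\bar dT=\sigma\ge\sqrt{2\sigma\Delta\delta},$$
where the last step uses $N\ge2$.

*Case $T\ge\delta$.* Fix $f$ and take two states with utilities $-(q-q^a)^2/(2d)$:

- with probability $(1+\delta/T)/2$, let $d=d_2$ and $q^a=f-X-d_2T$;
- with probability $(1-\delta/T)/2$, let $d=d_1$ and $q^a=f+X+d_1T$.

The baselines are $2\sigma$ apart, so the variance is at most $\sigma^2$. The objective $\mathbb E[v(q)-\phi(f-q)]+\delta f$ is jointly concave in the report and the two consumptions. It is stationary at the report $f$ with consumptions $f-X$ and $f+X$. So $f$ is optimal, and
$$f-b=\frac{\Delta T}2+\frac{\delta\sigma}T\ge\sqrt{2\sigma\Delta\delta}.\qquad∎$$

### C. Proof of Lemma 2

The penalty $\pm\eta_j(x-q)$ leaves the consumer the value $\mathbb ES(\mp\eta_j)\mp\eta_jx$. Also $\mathbb E[S(-\eta_j)-S(\eta_j)]=2\eta_jy_j$. So rung $j$ contributes a constant plus
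$$\frac{\alpha_j\eta_j}{2n}(y_j-x)=\kappa(z_j-z_{j+1})(y_j-x).$$
Summing by parts, and including the fee and the quadratic penalty, gives (4). The last claim follows by integrating $|D(\tau)+D(-\tau)-2D(0)|\le\Delta\tau$ over $[0,\eta_j]$. ∎

### D. Proof of Lemma 3

Let $m$ be optimal for $A$ at stake $\delta$. Since $f(m_B)\ge b_B-e$ and $f(m)\le b_A+e$,
$$W_A(m_B)+\delta(b_B-e)\le W_A(m)+\delta f(m)\le U_A+\delta(b_A+e).\qquad∎$$

### E. Proof of Lemma 4

We prove the following statement by induction on $j$.

$(P_j)$: *There is $w\in\mathbb R^j$ such that, for all $|t|\le\nu a_j/4$ and all fixed $z_{j+1},\dots,z_K$, every minimizer over $z_1,\dots,z_j$ of $U(z)-\sum_{i\le j}(w_i+t)z_i$ satisfies $|z_i|<a_i$ for all $i\le j$.*

The case $j=0$ is vacuous, and $(P_K)$ implies the lemma. Take $w$ from $(P_{j-1})$ and put $a=a_j$. For $t\in\mathbb R$ and $|y|\le a$, define
$$F(t,y)=\min\Big\{U(z)-\sum_{i<j}w_iz_i-t\Sigma(z):\ z\in\mathcal B,\ z_j=y,\ z_i=0\text{ for }i>j\Big\}.$$
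This function is continuous, convex in $y$ and concave in $t$.

Let $\beta(t)$ be the maximum of $\Sigma(z-z')$ over pairs of minimizers at $t$, where $z$ and $z'$ may belong to different values of $y$. It is attained by compactness. Let $\Gamma(t)$ be the largest gap between the chord of $F(t,\cdot)$ over $[-a,a]$ and its graph. We use two facts.

(a) *If $\beta(t)\ge a$, then $\Gamma(t)\ge\nu\beta(t)^2$.* Apply hypothesis 2 to a pair attaining $\beta(t)$, with $j$th coordinates $y,y'$. Then $F(t,\frac{y+y'}2)$ lies at least $\nu\beta(t)^2$ below the average of $F(t,y)$ and $F(t,y')$. That average lies on or below the chord.

(b) *Each difference $F(t,y)-F(t,y')$ is Lipschitz in $t$, with derivative at most $\beta(t)$ in absolute value almost everywhere.* Indeed, wherever $\partial_tF(t,y)$ exists it equals $-\Sigma(z)$ for a minimizer $z$.

*Step 1: find a large gap.* The Lipschitz bound in $z_j$ gives
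$$|F(t,a)-F(t,-a)+2at|\le2a\eta_j .$$
So $F(t,a)-F(t,-a)$ falls by at least $4a\eta_j$ as $t$ crosses $[-2\eta_j,2\eta_j]$. By (b), $\beta(t_0)\ge a$ for some $|t_0|\le2\eta_j$. By (a), $\Gamma_0:=\Gamma(t_0)\ge\nu a^2$.

*Step 2: the gap persists.* Let $I=\{t:|t-t_0|\le\nu a/4\}$. Whenever $\Gamma(t)\le4\Gamma_0$, fact (a) gives
$$\beta(t)\le\max\{a,\,2\sqrt{\Gamma_0/\nu}\}\le\frac{2\Gamma_0}{\nu a}.$$
Move from $t_0$ within $I$. Until $\Gamma$ first reaches $4\Gamma_0$, each difference in (b) changes by at most $\Gamma_0/2$. So does $\Gamma$, because each gap is a convex combination of two such differences. By continuity, $\Gamma$ never reaches $4\Gamma_0$ in $I$.

Let $\omega$ be the slope of the chord at $t_0$, and let $y_0$ attain the gap $\Gamma_0$. We conclude that, for $t\in I$,
$$[F(t,\pm a)\mp\omega a]-[F(t,y_0)-\omega y_0]\ge\Gamma_0/2\ge\nu a^2/2.\tag{6}$$

*Step 3: restore the other coordinates.* Moving the coordinates $z_i$ with $i>j$ away from zero changes $U$ by at most
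$$\sum_{i>j}\eta_ia_i\le\frac\nu{16}\sum_{i>j}a_{i-1}a_i\le\frac{\nu a^2}{24}.$$
By (6), for every $t\in I$ and all values of those coordinates, each minimizer of
$$U(z)-\sum_{i<j}(w_i+t)z_i-(\omega+t)z_j$$
over $z_1,\dots,z_j$ has $|z_j|<a$. If $j>1$, then $|t|\le2\eta_j+\nu a_j/4\le\nu a_{j-1}/4$, so $(P_{j-1})$ gives $|z_i|<a_i$ for $i<j$. Thus $(P_j)$ holds for the vector $(w_1+t_0,\dots,w_{j-1}+t_0,\omega+t_0)$. ∎

### F. Proof of Theorem 2

Put $r=N^{1/(k+1)}\ge2$, so that $\sigma=\Delta\delta r^{k+1}$.

*Upper bound.* Theorem 1 covers $k=1$. For $k\ge2$, use the ladder with
$$\lambda=d_2+2n\Delta r,\qquad \kappa=\frac1{4(\lambda+d_2)},\qquad \eta_j=\max\Big\{4n\delta,\ \frac{\sigma}{\lambda r^j}\Big\}.$$
The nonlinear terms of (4) involving $x$ or $z_1$ are
$$-\tfrac12\big[H_\lambda(x)-\kappa x^2\big]-\tfrac\kappa2(x+z_1)^2 .$$
By Lemma 1, (4) is therefore strongly concave on $\mathbb R^k$. This holds in particular for deterministic consumers, so the program is convex. It remains to show that the unconstrained maximizer of (2) is feasible and accurate.

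That maximizer satisfies (5) and $\frac12H_\lambda'(x)-\kappa(x-y_1)=0$. The left side of this equation has slope at least $\kappa$ in $x$. Using Lemmas 1 and 2 and $\lambda\ge d_2$,
$$|x-y_1|\le\frac{|H_\lambda'(y_1)|}{2\kappa}\le4|y_1-b|+\frac{\sigma\Delta}\lambda\le\frac32\Delta r\eta_1 .$$
For $j\ge2$ we have $\eta_j\le\eta_{j-1}\le r\eta_j$ and $|y_j-y_{j-1}|\le\Delta\eta_{j-1}/2$. Hence, for all $j\le n$,
$$|z_j-z_{j+1}|\le2\Delta r\eta_j+\frac\delta\kappa,\qquad |\alpha_j|\le4n\kappa\Delta r+\frac{2n\delta}{\eta_j}\le1 .$$
So the maximizer is feasible. Since $\eta_n\le4n\delta r$, (5) gives
$$|f-b|\le n\Delta\delta r+4n\delta(\lambda+d_2)\le9k^2\Delta\delta r+8kd_2\delta .$$

*Test utilities.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let the absolute constant $M\ge1$ bound the second and third derivatives of $t\chi(t)$ in absolute value. Given $h_j,\eta_j>0$, put $\psi_j(\tau)=h_j\tau\chi(\tau/\eta_j)$. Then
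$$\psi_j'(0)=h_j,\quad|\psi_j|\le h_j\eta_j,\quad|\psi_j''|\le\frac{Mh_j}{\eta_j},\quad|\psi_j'''|\le\frac{Mh_j}{\eta_j^2},\tag{7}$$
and $\psi_j''$ vanishes unless $\eta_j/2<|\tau|<\eta_j$.

Fix $b_0$ and let $S_0(\tau)=-b_0\tau+\bar d\tau^2/2$. Suppose $\psi$ is smooth, $\psi(0)=0$ and $|\psi''|\le\Delta/2$. Then $S_0-\psi$ is the surplus of an admissible utility with baseline $b_0+\psi'(0)$. By (1), for any report $m$ and utilities $v,\tilde v$ with surpluses $S,\tilde S$,
$$|V(m,v)-V(m,\tilde v)|\le\sup_q|v-\tilde v|\le\sup_\tau|S-\tilde S|.\tag{8}$$

**Lemma 5.** *Let $K=k+1$ and $e>0$. Suppose the utilities $v_j^\pm$ with surpluses $S_0\mp\psi_j$, $j\le K$, are admissible, and*
$$h_{j+1}\le\frac{h_j}2,\quad \eta_{j+1}\le\frac{\delta h_j}{2^{11}Ke}\quad(j<K),\qquad h_K\ge8Ke .$$
*Then no convex $k$-number program has error at most $e$ on all probability distributions over these utilities.*

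*Proof.* Suppose one does. Put $a_j=h_j/K$ and $\mathcal B=\prod_j[-a_j,a_j]$. Let consumer $z\in\mathcal B$ have utility $v_j^\pm$ with probability $(1\pm z_j/a_j)/(2K)$. Its mean baseline is $b_0+\Sigma(z)$. Each $W_z(m)$ is affine in $z$, and by (7) and (8) it is $\eta_j$-Lipschitz in $z_j$. So $U(z)=\max_mW_z(m)$ is convex, with the same Lipschitz bounds.

We check the hypotheses of Lemma 4 with $\nu=\delta/(128e)$. Hypothesis 1 is immediate. For hypothesis 2, take a segment along which $\Sigma$ increases by $2t\ge a_K\ge8e$. Parametrize it by the increase $x\in[0,2t]$. At each $x$, choose an optimal report at stake $0$, and let $g(x)$ be the slope of its payoff along the segment. Then $g(x)$ is a subgradient of $U$ there, so $g$ is nondecreasing.

Lemma 3, applied to the consumers at $x$ and $x+4e$, gives
$$2e\delta\le U(x)-U(x+4e)+4e\,g(x+4e)\le4e\,[g(x+4e)-g(x)].$$
Thus $g(x+t)-g(x)\ge\frac\delta2\lfloor t/(4e)\rfloor\ge\delta t/(16e)$ for $0\le x\le t$. The midpoint gap is
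$$\frac12\int_0^t[g(x+t)-g(x)]\,dx\ge\frac{\delta t^2}{32e}=\nu(2t)^2,$$
as required.

Take $w$ from Lemma 4. Let $z$ be an extreme point of the compact convex set of minimizers of $U(z)-w\cdot z$. It is interior to $\mathcal B$, so all $2K$ probabilities are positive. Let $m$ maximize $W_z$.

We use the sum rule [14, Thm. 23.8]: for proper convex functions whose domains share a relative interior point, the subdifferential of the sum is the sum of the subdifferentials. Here all domains equal $\mathcal M$. So the functions $V(\cdot,v_j^\pm)$ have supergradients $g_j^\pm\in\mathbb R^k$ at $m$ whose probability-weighted sum is zero.

Since $K>k$, some nonzero $y\in\mathbb R^K$ satisfies $\sum_jy_j(g_j^+-g_j^-)/a_j=0$. For small $|\epsilon|$, the weighted sum is still zero for consumer $z+\epsilon y$, so $m$ remains optimal. The tilted function is thus affine on a segment centered at its minimizer $z$. It is therefore constant there, which contradicts extremality. ∎

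*Lower bound.* Take
$$h_j=\sigma r^{1-j},\qquad\eta_j=\frac{2Mh_j}\Delta,\qquad e=\frac{\Delta\delta r}{2^{12}MK}.$$
The utilities $v_j^\pm$ are admissible by (7). Their baselines lie within $\sigma$ of $b_0$, so every distribution over them is a consumer. Also $\eta_{j+1}=\delta h_j/(2^{11}Ke)$ and $h_K=\Delta\delta r\ge8Ke$. Lemma 5 gives $e_k\ge e$. ∎

### G. Proof of Theorem 3

For the upper bound, apply Theorem 2 with $k=\lfloor\log_2N\rfloor-1$, for which $2\le N^{1/(k+1)}\le4$. For the lower bound, take any program with finite error $e$.

*Step 1: a family of consumers.* Let $K=\lfloor\frac12\log_2N\rfloor$, $h_j=\sigma2^{-j}$ and $\eta_j=2Mh_j/\Delta$. At each $\tau$, at most one $\psi_j''$ is nonzero. So for $s\in[-1,1]^K$, the function $S_0-\sum_js_j\psi_j$ is the surplus of an admissible utility $v_s$. Its baseline $b_0+\sum_jh_js_j$ lies within $\sigma$ of $b_0$.

For $\zeta\in[-\frac12,\frac12]^K$, let consumer $\zeta$ have utility $v_s$, where the $s_j$ are independent with densities $\rho_j=(1+\zeta_js_j)/2\ge1/4$. Its mean baseline is $b_0+\sum_jh_j\zeta_j/3$.

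*Step 2: derivative bounds.* Put $L=4M/\Delta$. For every $\tau$,
$$\sum_j\frac{|\psi_j(\tau)|}{h_j^2}\le\frac{2M}\Delta\sum_{j:\,\eta_j>|\tau|}\frac{|\tau|}{\eta_j}\le L .$$
Fix $m$ and put $G(s)=V(m,v_s)$. By (8),
$$|G(s)-G(s')|\le L\max_jh_j^2|s_j-s_j'|.$$
So $G$ is differentiable almost everywhere, with $\sum_j|\partial_jG|/h_j^2\le L$. Writing $\mu_j=\mathbb E_\zeta|\partial_jG|$, we have $\sum_j\mu_j/h_j^2\le L$.

The function $W_\zeta(m)=\mathbb E_\zeta G$ is affine in each $\zeta_j$ separately. Integration by parts in $s_l$ gives
$$\frac{\partial W}{\partial\zeta_l}=\int\partial_lG\;\frac{1-s_l^2}4\prod_{i\ne l}\rho_i\,ds .$$
Since $(1-s_l^2)/4\le\rho_l$ and $|s_j|/2\le2\rho_j$,
$$\Big|\frac{\partial W}{\partial\zeta_l}\Big|\le\mu_l,\qquad\Big|\frac{\partial^2W}{\partial\zeta_j\partial\zeta_l}\Big|\le2\mu_l\quad(j<l).\tag{9}$$

*Step 3: choosing a consumer.* The function $U(\zeta)=\max_mW_\zeta(m)$ is Lipschitz by (9). Let $\zeta^*$ maximize $U-Q$ on the cube, where $Q(\zeta)=\frac{4L}K\sum_jh_j^2\zeta_j^2$. Let $m_0$ be optimal for $\zeta^*$ at stake $0$.

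Then $\zeta^*$ also maximizes $W_\zeta(m_0)-Q(\zeta)$. Moving one coordinate toward zero shows that $\frac{8L}Kh_j^2|\zeta_j^*|\le\mu_j$. Hence $\sum_j|\zeta_j^*|\le K/8$. So the set $J=\{j:|\zeta_j^*|\le1/4\}$ has at least $K/2$ elements.

*Step 4: a cheap imitation.* Put $\epsilon=K\delta/(288L)$. Since $K2^K\le N$, we have $\epsilon\le h_K/8$. Let $y_j=\epsilon/h_j$ for $j\in J$, and $y_j=0$ otherwise. Then $\zeta^*+ty$ lies in the cube for $|t|\le2$.

Write $w_m(t)=W_{\zeta^*+ty}(m)$ and $\varphi(t)=\max_mw_m(t)$. By (9) and $\sum_{j<l}1/h_j\le1/h_l$,
$$|w_m''|\le4\epsilon^2\sum_l\sum_{j<l}\frac{\mu_l}{h_jh_l}\le4L\epsilon^2.\tag{10}$$
With $g=\nabla Q(\zeta^*)\cdot y$, the choice of $\zeta^*$ gives
$$\varphi(t)\le\varphi(0)+gt+4L\epsilon^2t^2.\tag{11}$$
Since $w_{m_0}\le\varphi$ with equality at $0$, (11) forces $w_{m_0}'(0)=g$. Then (10) gives $\varphi(1)\ge\varphi(0)+g-2L\epsilon^2$.

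Let $m_1$ attain $\varphi(1)$. By (10) and (11),
$$w_{m_1}(0)\ge2\varphi(1)-\varphi(2)-4L\epsilon^2\ge\varphi(0)-24L\epsilon^2 .$$
The mean baseline rises by $|J|\epsilon/3\ge K\epsilon/6$ from $t=0$ to $t=1$. Lemma 3 therefore yields $24L\epsilon^2\ge\delta(K\epsilon/6-2e)$. Hence
$$e\ge\frac{K\epsilon}{24}=\frac{K^2\delta}{6912\,L}.$$
The claim follows from $K\ge\frac14\log_2N$ and $L=4M/\Delta$. ∎

### H. Proof of Theorem 4

Fix units and put $r=\delta^{-1/(2^{k+1}-1)}$, with $p$ small enough that $r\ge2$. We must show that the least error is $\Theta(\delta r)$. Define $\ell_j=r^{-(2^j-1)}$. Then
$$\ell_0=1,\qquad\ell_{j+1}=\ell_j^2/r,\qquad\ell_k^2=\delta r .$$

*Upper bound.* Use the ladder with $x=b_0$ fixed by the SO, $n=k$ reported corrections, and any $\lambda>0$. Take $\eta_j=\ell_j$ and $\kappa=1/(16kCr)$, where $C=\max\{\sigma,\gamma\}$. By (4), this is a convex $k$-number program.

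Taylor's theorem gives $|y_j-b|\le\gamma\ell_j^2/6$ for $j\ge1$, and $|y_0-b|\le\sigma$. So $|y_j-b|\le C\ell_j^2$ for all $j\ge0$. At the point (5),
$$|z_j-z_{j+1}|\le4Cr\ell_j+\frac\delta\kappa,\qquad|\alpha_j|\le\frac12+\frac{2k\delta}{\ell_k}.$$
Since $\delta/\ell_k\to0$, this point is feasible for small $p$, and it is then the unique optimum. Its error is at most $C\ell_k^2+k\delta/\kappa=O(\delta r)$.

*Lower bound.* Let $c_0=\min\{\sigma,\gamma/M,\Delta/(2M)\}$ and $K=k+1$. Take
$$\eta_j=\ell_{j-1},\qquad h_j=c_0\ell_{j-1}^2,\qquad e=\frac{c_0\delta r}{2^{11}K}.$$
By (7), every distribution over the $v_j^\pm$ belongs to the restricted class. Moreover $h_{j+1}\le h_j/2$, $\eta_{j+1}=\delta h_j/(2^{11}Ke)$ and $h_K=c_0\delta r\ge8Ke$. By Lemma 5, every convex $k$-number program has error greater than $e$. ∎
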